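# A Short Proof of Dash's Lower Bound for $N_0$-Cutting-Plane Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash (2001) proved that the $N_0$ matrix cuts of Lovász and Schrijver need at least $2^{Kn^{1/8}}/(2n^2)$ steps to refute the "broken mosquito screen" inequalities on $n=m^2-2$ nodes, where $K>0$ is a constant. His proof converts a refutation into a monotone real circuit and then invokes a theorem of Haken and Cook. We give a direct proof whose only outside ingredient is Carathéodory's Theorem. It rests on a pigeonhole lemma about permutations and an induction that replaces one permutation at each step. It allows Gomory-Chvátal cuts as well, places no restriction on coefficients or on the reuse of inequalities, and gives the bound with $n^{1/4}$ in place of $n^{1/8}$.

## 1 Introduction

One way to certify that a 0-1 integer program has no solution is to add cutting planes until the inequality $0\le -1$ appears. The length of the shortest such proof bounds from below the running time of every algorithm that works by adding cuts of the given class.

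Lovász and Schrijver (1991) introduced the matrix cuts, which include the $N_0$-cuts, $N$-cuts and $N_+$-cuts. Pudlák (1997) showed that proofs using Gomory-Chvátal cuts can require exponential length. Dash (2001, Theorem 7.11) proved the corresponding result for $N_0$-cuts; see also Dash (2005). This result is our subject.

### 1.1 Overview

We evaluate inequalities only at certain 0-1 points, indexed by pairs $(\alpha,\beta)$ of permutations. Each permutation determines a graph, and an original inequality can fail only on an edge common to the two graphs. At these points, every linear inequality has the form $f(\alpha)+g(\beta)\ge 0$.

For any function $f$, almost every $\alpha$ has a small set of edges, its *core*, such that any few edges outside the core can be avoided by changing $\alpha$ without increasing $f$. We show that, after few permutations have been discarded, an inequality in the proof holds whenever the graph of one permutation misses the core of the other. In a short refutation this condition can be met for the last inequality, which is absurd.

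### 1.2 Related work

Dash follows Pudlák's interpolation method. He determines how $N_0$ acts on faces and on systems with disjoint variables, splits a refutation into two halves, and computes the right-hand sides of one half by monotone operations with two inputs. The combinatorial work is left to the circuit lower bound of Haken and Cook (1999), which is proved by bottleneck counting. Jukna (1999) gave a general criterion for such bounds. Filmus, Hrubeš and Lauria (2016) extended interpolation to arbitrary sound inferences from two inequalities. From Dash's proof we keep only the reduction to two premises (his Lemma 7.8), and we prove the form we need in Lemma 2.1.

The shortest earlier arguments of this kind known to us avoid circuits. They are due to Sokolov (2023), Beame and Whitmeyer (2025), and de Rezende et al. (2026), and concern other formulas. Like Haken and Cook, they discard a few assignments at each step, and so do we. They decide what to discard by a covering number, which measures an assignment on one side against the surviving assignments on the other. They then control this number along the proof, and count the discarded assignments with a tree of candidate covers. We need neither the covering numbers nor the tree: our counting lemma concerns one arbitrary function and makes no reference to a proof.

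That lemma uses a known device: pass to a spread subfamily and take its extreme member. The device appears in the triangle lemma of de Rezende et al. (2024) and in Sheshadri (2026). There it handles one side of a partition of the variables, and the other side needs a different argument. Our contribution is the observation that, applied to both sides, it suffices by itself, through the alternating induction in Theorem 4.1. We do not claim the exponent $1/4$ as new; it is the usual outcome of bottleneck counting for problems of this type.

### 1.3 Organization

Section 2 defines the proofs and the inequality system. Section 3 shows that cores exist, and Section 4 proves the lower bound. Section 5 comments on other classes of cuts.

## 2 Preliminaries

### 2.1 Cutting-plane proofs

We write inequalities in $v\in\mathbb R^q$ as $\ell(v)\ge0$, with $\ell$ affine. An equation counts as two inequalities, and every system includes the bounds $0\le v_j\le1$. Given a system, call a nonnegative linear combination of its left-hand sides a *combination*.

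A linear inequality $\ell\ge0$ is an *$N_0$-cut* for the system if

$$
\ell=\sum_{j=1}^q T_j,\qquad T_j=G_j(v)\,v_j+H_j(v)\,(1-v_j)+\lambda_j(v_j^2-v_j), \tag{2.1}
$$

where the $G_j$ and $H_j$ are combinations, the $\lambda_j$ are real, and $v_iv_j$ and $v_jv_i$ are treated as different monomials when $i\ne j$. If $d-c^Tv$ is a combination and $c$ is integral, then $\lfloor d\rfloor-c^Tv\ge0$ is a *Gomory-Chvátal cut*.

A *refutation* by such cuts is a sequence of inequalities ending in $-1\ge0$, each of which is a cut for the system together with the earlier inequalities. Its *length* is the number of inequalities in the sequence.

A *binary refutation* is defined in the same way, with a different rule. Each step chooses two original or earlier inequalities, possibly equal, and derives any linear inequality that holds at all 0-1 points satisfying both.

We use Carathéodory's Theorem in the following form: a nonnegative combination of vectors in $\mathbb R^d$ is a nonnegative combination of at most $d$ of them (see Schrijver 1986).

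**Lemma 2.1** *A refutation of length $M$ by $N_0$-cuts and Gomory-Chvátal cuts yields a binary refutation of length at most $2q(q+1)M$.*

**Proof:** By Carathéodory's Theorem, a combination needs at most $q+1$ terms, so it can be derived in at most $q$ binary steps. A Gomory-Chvátal cut takes one more step.

In (2.1), every quadratic monomial of $T_j$ has $v_j$ as its right factor, so it cannot cancel against a monomial of another $T_i$. As $\ell$ is affine, each $T_j$ is therefore affine. At a 0-1 point $T_j$ equals $G_j$ or $H_j$, so $T_j\ge0$ follows from $G_j\ge0$ and $H_j\ge0$ in one step. Deriving all the $T_j$ and adding them takes at most $q(2q+1)+q-1$ steps. $\square$

### 2.2 The inequality system

Let $m\ge2$ and $n=m^2-2$. Divide the *labels* $1,\dots,n$ into $m-1$ *blocks* of size $m$ and one block of size $m-2$. There are also $n$ *nodes*, and an *edge* is any unordered pair of distinct nodes.

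We have variables $x_{ai}$ and $y_{ai}$ for each label $a$ and node $i$, and $z_{ij}$ for each edge $ij$. Thus there are $q<3n^2$ variables. The system, numbered (7.15)–(7.18) in Dash (2001), consists of the bounds and

$$
\sum_a x_{ai}=\sum_a y_{ai}=1\quad(\forall i),\qquad \sum_i x_{ai}=\sum_i y_{ai}=1\quad(\forall a), \tag{2.2}
$$

$$
x_{ai}+x_{bj}\le 1+z_{ij}, \tag{2.3}
$$

$$
y_{ai}+y_{bj}\le 2-z_{ij}. \tag{2.4}
$$

In (2.3) and (2.4), $i,j$ range over distinct nodes and $a,b$ over distinct labels in a common block.

A 0-1 solution would give two partitions of the nodes into blocks, with no two nodes together in both. Each of the $m-1$ large blocks of the first partition would then meet every block of the second, including the one of size $m-2$. Hence there is no 0-1 solution.

Let $\Omega$ be the set of bijections from nodes to labels. For $\alpha\in\Omega$, let $E(\alpha)$ be the set of edges whose ends receive labels in the same block. This graph is a disjoint union of cliques.

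For $\alpha,\beta\in\Omega$, let $p(\alpha,\beta)$ be the 0-1 point in which $x$ and $y$ are the permutation matrices of $\alpha$ and $\beta$, and $z$ is the incidence vector of $E(\alpha)$. Two facts are immediate.

1. The point $p(\alpha,\beta)$ satisfies the bounds, (2.2) and (2.3). It violates an inequality (2.4) only if the edge $ij$ of that inequality lies in $E(\alpha)\cap E(\beta)$.
2. For each affine function $\ell$, there are $f,g:\Omega\to\mathbb R$ with $\ell(p(\alpha,\beta))=f(\alpha)+g(\beta)$ for all $\alpha,\beta$.

## 3 Cores

In this section we assume that $m\ge8$ and put $k=\lfloor\sqrt{m/2}\rfloor$. Then $k\ge2$ and $2k+1\le2k^2\le m$. We regard a forest as a set of edges.

**Lemma 3.1** *If $F$ is a forest with $|F|\le k$, then $F\subseteq E(\alpha)$ for at most $m^{-|F|}|\Omega|$ members $\alpha$ of $\Omega$.*

**Proof:** Order the edges of $F$ so that each edge $ij$ has an end $j$ lying on no earlier edge. Choose $\alpha$ uniformly at random and reveal its labels edge by edge, $i$ before $j$. Given the labels already revealed, $\alpha(j)$ is uniform over at least $n-2k+1\ge m(m-1)$ labels. At most $m-1$ of these lie in the block of $\alpha(i)$. So each edge belongs to $E(\alpha)$ with conditional probability at most $1/m$. $\square$

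Let $f:\Omega\to\mathbb R$ and $\alpha\in A\subseteq\Omega$. An *$(f,A)$-core* of $\alpha$ is a set $C\subseteq E(\alpha)$ of at most $k^2/2$ edges with the following property: for every set $W$ of at most $k^2$ edges disjoint from $C$, there is an $\alpha'\in A$ with

$$
f(\alpha')\le f(\alpha)\quad\text{and}\quad E(\alpha')\cap W=\emptyset .
$$

**Lemma 3.2** *For every $f$ and $A$, at most $2^{-k}|\Omega|$ members of $A$ have no $(f,A)$-core.*

**Proof:** Let $B$ be the set of these members; we may assume $B\ne\emptyset$. For a forest $F$, put $B_F=\{\alpha\in B: F\subseteq E(\alpha)\}$. Choose a forest $F$ that is maximal subject to

$$
|F|\le k\quad\text{and}\quad |B_F|\ge k^{-2|F|}\,|B|;
$$

the empty forest satisfies both conditions. If $|F|=k$, then Lemma 3.1 gives $|B|\le (k^2/m)^k|\Omega|\le2^{-k}|\Omega|$, as required.

Suppose $|F|<k$, and let $C$ be the set of edges whose ends are connected in $F$. Then $|C|\le\binom{|F|+1}{2}\le k^2/2$. Also $C\subseteq E(\alpha)$ for every $\alpha\in B_F$, because $E(\alpha)$ is a disjoint union of cliques.

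If $e\notin C$, then $F\cup\{e\}$ is a larger forest, so maximality gives

$$
|B_{F\cup\{e\}}|<k^{-2|F|-2}|B|\le|B_F|/k^2 .
$$

Hence, for every set $W$ of at most $k^2$ edges outside $C$, some $\alpha'\in B_F$ has $E(\alpha')\cap W=\emptyset$. It follows that $C$ is a core of any member of $B_F$ at which $f$ is largest. This contradicts the definition of $B$. $\square$

## 4 The lower bound

**Theorem 4.1** *Let $m\ge8$ and $k=\lfloor\sqrt{m/2}\rfloor$. Every binary refutation of (2.2)–(2.4) has length greater than $2^{k-2}$.*

**Proof:** Let the refutation be $\ell_1\ge0,\dots,\ell_L\ge0$, and list the original inequalities as $\ell_t\ge0$ with indices $t\le0$. Write $\ell_t(p(\alpha,\beta))=f_t(\alpha)+g_t(\beta)$.

We define decreasing sets $\Omega_t\subseteq\Omega$ and, for each $\alpha\in\Omega_t$, two subsets $C_t(\alpha)$ and $D_t(\alpha)$ of $E(\alpha)$, each of size at most $k^2/2$.

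- For $t\le0$, put $\Omega_t=\Omega$. If inequality $t$ is of type (2.4) with edge $ij$, put $C_t(\alpha)=D_t(\alpha)=E(\alpha)\cap\{ij\}$. Otherwise let both sets be empty.
- For $t\ge1$, let $\Omega_t$ consist of the $\alpha\in\Omega_{t-1}$ that have both an $(f_t,\Omega_{t-1})$-core and a $(g_t,\Omega_{t-1})$-core. Fix such cores, and call them $C_t(\alpha)$ and $D_t(\alpha)$ respectively.

*Claim. Let $\alpha,\beta\in\Omega_t$. If $C_t(\alpha)\cap E(\beta)=\emptyset$ or $E(\alpha)\cap D_t(\beta)=\emptyset$, then $f_t(\alpha)+g_t(\beta)\ge0$.*

For $t\le0$ this is the first fact in Section 2.2. We proceed by induction. Let inequality $t\ge1$ be derived from inequalities $r,s<t$, and suppose that $C_t(\alpha)\cap E(\beta)=\emptyset$.

The set $W=D_r(\beta)\cup D_s(\beta)$ has at most $k^2$ edges. It lies in $E(\beta)$, so it is disjoint from the core $C_t(\alpha)$. Hence some $\alpha'\in\Omega_{t-1}$ has $f_t(\alpha')\le f_t(\alpha)$ and $E(\alpha')\cap W=\emptyset$.

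Now $\alpha',\beta\in\Omega_r\cap\Omega_s$, and this pair satisfies the second alternative of the claim for both $r$ and $s$. So inequalities $r$ and $s$ hold at $p(\alpha',\beta)$, and therefore so does inequality $t$. Thus

$$
f_t(\alpha)+g_t(\beta)\ \ge\ f_t(\alpha')+g_t(\beta)\ \ge\ 0 .
$$

The case $E(\alpha)\cap D_t(\beta)=\emptyset$ is symmetric: take $W=C_r(\alpha)\cup C_s(\alpha)$, replace $\beta$, and use the first alternative for $r$ and $s$. This proves the claim.

Suppose that $L\le2^{k-2}$. By Lemma 3.2,

$$
|\Omega_L|\ge(1-2L\cdot2^{-k})|\Omega|\ge|\Omega|/2 .
$$

Pick any $\alpha\in\Omega_L$. By Lemma 3.1 applied to single edges, $E(\beta)$ meets $C_L(\alpha)$ for at most a fraction $k^2/(2m)\le1/4$ of all $\beta\in\Omega$. So some $\beta\in\Omega_L$ has $C_L(\alpha)\cap E(\beta)=\emptyset$. The claim then gives $-1\ge0$, a contradiction. $\square$

Dash's theorem follows.

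**Theorem 4.2** *Consider a refutation of (2.2)–(2.4) of length $M$ by $N_0$-cuts and Gomory-Chvátal cuts, where $n=m^2-2$. If $m\ge8$, then*

$$
M>\frac{2^{\lfloor\sqrt{m/2}\rfloor}}{72\,n^4}. \tag{4.1}
$$

*Moreover, there is an absolute constant $K>0$ such that, for every $m\ge2$,*

$$
M\ \ge\ \frac{2^{Kn^{1/4}}}{2n^2}\ \ge\ \frac{2^{Kn^{1/8}}}{2n^2}. \tag{4.2}
$$

**Proof:** As $q<3n^2$, Lemma 2.1 gives a binary refutation of length at most $18n^4M$. Theorem 4.1 now yields (4.1).

Since $m>\sqrt n$, there is an $n_0\ge62$ such that the right-hand side of (4.1) is at least $2^{n^{1/4}/2}$ whenever $n\ge n_0$. Put $K=n_0^{-1/4}$, which is less than $1/2$. Then (4.2) holds for $n\ge n_0$. For $n<n_0$ the bounds in (4.2) are less than $1$, while $M\ge1$. $\square$

## 5 Relationships with other systems

The definition of an $N_0$-cut was used only in Lemma 2.1. Theorem 4.1 therefore gives an exponential lower bound on refutations of (2.2)–(2.4) for any class of cuts that can each be derived in polynomially many binary steps.

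Our argument does not cover $N$-cuts or $N_+$-cuts. For these, $v_iv_j$ may cancel against $v_jv_i$, so the terms $T_j$ in (2.1) need not be affine. Sheshadri (2026) obtains exponential lower bounds for those cuts, on other inequality systems, by a considerably longer argument.
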